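# NEAREST POINTS AND NONPOSITIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Phelps [11, Theorem 5.2] proved that a normed space of dimension at least three is an inner product space exactly when it has the property P: nearest-point maps onto convex sets do not increase distances (see also Kakutani [4]). This property makes sense in every geodesic metric space. There the role of the inner product spaces is taken by the CAT(0) spaces, all of which have it. We extend Phelps's theorem to spaces with no linear structure. Let $X$ be a geodesic space in which closed balls are compact, segments can be prolonged indefinitely, and the distance from each point is convex along segments. *If no open subset of $X$ is homeomorphic to the plane, then $X$ has the property P if and only if it is CAT(0)* (Theorem 5.1). The space may have branching geodesics and need not be a manifold. As in the linear theorem, which follows from this one, dimension two is a true exception.

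Kristály and Repovš [7] characterized nonpositive curvature of Riemannian manifolds by a local form of P, and Kell [5] treated smooth Finsler manifolds. The closest result we know for singular spaces is also Kell's [5, Theorem 2]: a complete geodesic space $X$ is CAT(0) if $X\times\mathbb R$ has the property P, provided that $X$ and all its tangent cones are Busemann convex. Theorem 5.1 requires P only of $X$ itself and does not assume Busemann convexity. We also remove all the side conditions from Kell's statement: *an arbitrary geodesic space $X$ is CAT(0) if and only if $X\times\mathbb R$ has the property P* (Theorem 4.1). The same theorem shows that $X$ is CAT(0) if it has P together with either the existence of angles or the Pythagorean inequality. Existence of angles was known to suffice for Busemann convex spaces (see [2, §2.4]), and Su, Sun and Wang [12] used Pythagorean inequalities to determine curvature bounds of Alexandrov spaces.

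Both theorems are proved by studying the surface formed by the perpendiculars from one segment to another. This surface is introduced in §3. Arbitrary geodesic spaces are treated in §4, and the extension of Phelps's theorem is proved in §5.

**2. Definitions and remarks.** A *geodesic* is an isometric embedding of a real interval, and a *segment* is the image of a compact interval, possibly a point, under a geodesic. The letter $X$ will denote a metric space, not necessarily complete, in which any two points are joined by a segment. A subset is *convex* if any two of its points are joined by a segment within it. We write $d_S$ and $d_a$ for the distance from a set $S$ and from a point $a$. The product $X\times\mathbb R$ has the metric $(d(x,y)^2+|s-t|^2)^{1/2}$.

Suppose $S$ is a segment and $p,q$ are points of $S$ nearest to $x,y$ respectively. The space has the **property P** if we always have $d(p,q)\le d(x,y)$, and the **property Q** if we always have
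$$d(p,q)^2+\bigl(d_S(x)-d_S(y)\bigr)^2\le d(x,y)^2. \tag{1}$$
Either inequality then holds for every convex set $S$, since we may replace $S$ by a segment in $S$ from $p$ to $q$. The case $x=y$ shows that P makes nearest points unique. We call the nearest point the *foot* of $x$ on $S$.

The space is **CAT(0)** if $s\mapsto d_a(c(s))^2-s^2$ is convex for every point $a$ and geodesic $c$. This is equivalent to the usual triangle comparison. *Angles exist* in $X$ if, for any geodesics $c,\gamma$ with $c(0)=\gamma(0)$, the quotient $\bigl(h^2+\tau^2-d(c(h),\gamma(\tau))^2\bigr)/2h\tau$ has a limit $\cos\theta$ as $h,\tau\downarrow0$ independently.

The Euclidean norm of $\mathbb R^n$ is written $|\cdot|$. A seminorm is *Euclidean* if its square is a quadratic form. In particular, a seminorm on $\mathbb R^2$ which is not a norm is Euclidean. A seminorm $N$ is a *metric differential* of a map $u:D\to X$ at $z\in D\subset\mathbb R^n$ if
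$$d(u(z+v),u(z+w))=N(v-w)+o(|v|+|w|)\qquad(z+v,\ z+w\in D). \tag{2}$$
We use the following known results.

(A) A CAT(0) space has the property P, angles exist in it, and its product with $\mathbb R$ is CAT(0). A normed space is CAT(0) if and only if it is an inner product space [1, Chapters II.1–II.3].

(B) A Lipschitz map from an open subset of $\mathbb R^n$ into a metric space has a metric differential almost everywhere (Kirchheim [6]).

(C) A three-dimensional real normed space is Euclidean if each two-dimensional subspace is the range of a linear projection of norm one (Kakutani [4]).

**3. Convex neighborhoods and ruled surfaces.** In this section $X$ has the property P. The first two parts of the next lemma are essentially in [5, Lemma 16 and Proposition 17].

**Lemma 3.1.** (a) *If $z$ is an interior point of a segment from $x$ to $y$, then $d_a(z)<\max\{d_a(x),d_a(y)\}$ for every $a$. The segment $[x,y]$ from $x$ to $y$ is unique.*

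(b) *If $p$ is the foot of $x$ on $[p,y]$, then $p$ is the foot of $y$ on $[p,x]$.*

(c) *If $S$ is a segment and $r\ge0$, the set $S_r=\{d_S\le r\}$ is convex.*

**Proof.** (a) Along the segment, $d_a$ has just one minimum point on each closed subinterval. If the inequality fails, $d_a$ attains its maximum $M$ at an interior point. It is not constant on either side of this point, so it takes some value $M-\varepsilon$ on both sides. The closest such points on the two sides bound an interval with two minimum points, a contradiction. If $x,y$ had two midpoints, an interior point of a segment joining them would be at distance less than $d(x,y)/2$ from both $x$ and $y$. Thus midpoints, and hence segments, are unique.

(b) Each $z\in[p,x]$ has foot $p$ on $[p,y]$, and $y$ is its own foot. By P, $d(p,y)\le d(z,y)$.

(c) Let $z\in[x,y]$ have foot $p$ on $S$. By (a), $z$ is the foot of $p$ on one of $[z,x]$ and $[z,y]$, say the first. Let $q$ be the foot of $x$ on $S$. By (b), the feet of $x$ and $q$ on $[z,p]$ are $z$ and $p$. Hence $d_S(z)=d(z,p)\le d(x,q)=d_S(x)$. ∎

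Fix a segment $S$, and let $\pi x$ be the foot of $x$ on it. Let $\pi_rx$ be the point of $[\pi x,x]$ at distance $\min\{r,d_S(x)\}$ from $\pi x$. This is the foot of $x$ on $S_r$. Therefore $\pi_rx$ is 1-Lipschitz in $x$ as well as in $r$, and $\pi_\rho\pi_r=\pi_\rho$ for $\rho\le r$.

Let $c:[0,\ell]\to X$ be a geodesic missing $S$. Put $\varphi=d_S\circ c$, and let $t(s)$ be the arc-length coordinate of $\pi c(s)$ on $S$. The *ruled surface* from $c$ to $S$ is the map
$$u(s,r)=\pi_rc(s)\quad\text{on}\quad D=\{(s,r):0\le s\le\ell,\ 0\le r\le\varphi(s)\}.$$
It satisfies
$$d_S(u(s,r))=r,\qquad d(u(s,r),u(s,r'))=|r-r'|, \tag{3}$$
$$d(u(s,\rho),u(s',\rho))\le d(u(s,r),u(s',r'))\qquad(\rho\le r,\ \rho\le r'). \tag{4}$$
In particular the left side of (4) is at most $|s-s'|$, and $u$ is Lipschitz. For $r<\varphi(s)$ put
$$g(s,r)=\limsup_{s'\to s}\ d(u(s,r),u(s',r))/|s-s'|.$$
If $u$ has a metric differential $N$ at an interior point of $D$, then (3) and (4) give
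$$N(0,1)=1,\qquad N(\alpha,\beta)\ge\max\{N(\alpha,0),|\beta|\}. \tag{5}$$
If $N$ is Euclidean, then $N^2-\beta^2$ is a nonnegative quadratic form vanishing at $(0,1)$, so
$$N(\alpha,\beta)^2=g^2\alpha^2+\beta^2. \tag{6}$$
We retain this notation for the rest of the paper.

**Lemma 3.2.** *The space $X$ has the property Q if, for every segment $S$ and every geodesic $c$ missing $S$,*
$$t'(s)^2+\varphi'(s)^2\le1\quad\text{for almost all }s. \tag{7}$$

**Proof.** For any geodesic $c$, whether or not it meets $S$, the plane curve $(t,\varphi)$ is Lipschitz. On the set where $\varphi=0$ we have $\varphi'=0$ and $|t'|\le1$ almost everywhere. Off this set (7) applies. So the curve is 1-Lipschitz, which is (1). ∎

**4. Products, angles and curvature.** The property P alone does not imply CAT(0), since some non-Euclidean normed planes have it [11, Theorem 5.2]. The following strengthenings do.

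**Theorem 4.1.** *For any geodesic space $X$, the conditions below are equivalent.*

(i) *$X$ is CAT(0).*

(ii) *$X\times\mathbb R$ has the property P.*

(iii) *$X$ has the property P, and angles exist in $X$.*

(iv) *$X$ has the property P, and whenever $p$ is the foot of $x$ on a segment $S$,*
$$d(x,y)^2\ge d(x,p)^2+d(p,y)^2\qquad(y\in S). \tag{8}$$

(v) *$X$ has the property Q.*

By (A), condition (i) implies (ii) and (iii). Taking $y\in S$ in (1) shows that (v) implies (iv). The next two lemmas derive (v) from each of (ii), (iii) and (iv), and the three after them derive (i) from (v).

**Lemma 4.2.** *If $X\times\mathbb R$ has the property P, then $X$ has the property Q.*

**Proof.** Clearly $X$ has P. Let $x,y$ have feet $p,q$ on a segment $S$, and suppose $0<r_1=d_S(x)\le r_2=d_S(y)$. Let $y_r$ be the point of $[q,y]$ at distance $r$ from $q$, and put $G(r)=d(x,y_r)^2$. Fix $r\in(0,r_2)$ at which the Lipschitz function $G$ is differentiable. Take $\lambda>rG'(r)$ and $B>0$, and put $H=B+\lambda/2B$.

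Consider the segment $T=\{(y_{\tau r},\tau B):0\le\tau\le1\}$ in $X\times\mathbb R$. By Lemma 3.1(b), the foot of $(p,0)$ on $T$ is $(q,0)$. The squared distance from $(x,H)$ along $T$ is $G(\tau r)+(H-\tau B)^2$, and its derivative at $\tau=1$ is $rG'(r)-\lambda<0$. By Lemma 3.1(a), applied in the product, the foot of $(x,H)$ is therefore $(y_r,B)$. Now P gives
$$r^2+B^2\le r_1^2+H^2=r_1^2+B^2+\lambda+\lambda^2/4B^2.$$
Letting $B\to\infty$ and then $\lambda\downarrow rG'(r)$, we obtain $rG'(r)\ge r^2-r_1^2$. Hence $G'(r)\ge(1+r_1/r_2)(r-r_1)$ almost everywhere on $[r_1,r_2]$. Also $G(r_1)\ge d(p,q)^2$, by P in $X$. Integration gives
$$d(x,y)^2\ge d(p,q)^2+\tfrac12(1+r_1/r_2)(r_2-r_1)^2.$$
Apply this to $c(s)$ and $c(s+h)$, in the appropriate order, divide by $h^2$ and let $h\to0$. Since $r_1/r_2\to1$, the result is (7). ∎

**Lemma 4.3.** *Each of* (iii) *and* (iv) *implies the property Q.*

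**Proof.** We verify (7) at an interior point $s$ where $t$ and $\varphi$ are differentiable. Reversing $c$ if necessary, assume $\varphi'(s)\le0$. Let $\gamma$ be the geodesic from $x=c(s)$ to $\pi x$. For small $h>0$ let $m$ be the foot of $c(s+h)$ on $\gamma$, and put $A=d(x,m)$ and $B=d(m,c(s+h))$.

By Lemma 3.1(b), every point of $S$ has foot $\pi x$ on $\gamma$. Also $\pi m=\pi x$. Applying P to $\gamma$ and to $S$, we get
$$\varphi(s+h)\ge d(m,\pi x)=\varphi(s)-A,\qquad |t(s+h)-t(s)|\le B.$$
It is thus enough to show $A^2+B^2\le h^2+o(h^2)$. Under (iv) this follows from (8). Under (iii), note that $B\le h$ and $A\le2h$, and that
$$d(c(s+h),\gamma(\tau))^2=h^2+\tau^2-2h\tau\cos\theta+o(h^2)$$
uniformly for $0\le\tau\le2h$. The left side is least at $\tau=A$. Hence $A=h\max\{\cos\theta,0\}+o(h)$ and $B^2=h^2-A^2+o(h^2)$. ∎

**Lemma 4.4.** *If $X$ has the property Q, every metric differential $N$ of a ruled surface $u$ at an interior point $z$ of $D$ is Euclidean.*

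**Proof.** We may assume that $N$ is a norm. Write $v\perp w$ if $N(v+\lambda w)\ge N(v)$ for all real $\lambda$. We first show that
$$v\perp w\quad\text{implies}\quad N(v+w)^2\ge N(v)^2+N(w)^2. \tag{9}$$
Assume $w\ne0$. Let $T_h$ be the segment from $e_0=u(z)$ to $e_1=u(z-hw)$. By (8) and the triangle inequality in $\mathbb R^2$, every point $x$ satisfies
$$\bigl(d(x,e_0)+d(x,e_1)\bigr)^2\ge d(e_0,e_1)^2+4d_{T_h}(x)^2.$$
Together with (2), this shows that for $0\le\tau\le1$ the point $u(z-h\tau w)$ is within $o(h)$ of $T_h$. It is then within $o(h)$ of the point at the fraction $\tau$ of the way along $T_h$.

Let the foot of $u(z+hv)$ on $T_h$ be at the fraction $\tau_h$, and let $\tau_h\to\tau$ along a sequence $h\downarrow0$. Inequality (8) for $y=e_0$ gives in the limit $N(v)^2\ge N(v+\tau w)^2+\tau^2N(w)^2$. Since $v\perp w$, we have $\tau=0$. Inequality (8) for $y=e_1$ now gives (9).

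Every $N$-unit vector $v$ belongs to a pair $v\perp w$ of $N$-unit vectors, with $w$ parallel to a line supporting the unit ball at $v$. Take one such pair as the coordinate basis. Then $N\ge|\cdot|$ by (9). If $A$ is the matrix whose columns are any such pair $v,w$, then (9) also gives $N(A\xi)\ge|\xi|$ for all $\xi$. So the columns of $A^{-1}$ have Euclidean length at most one, and
$$1\le|\det A|\le|v|\,|w|\le|v|\le N(v)=1.$$
Thus $N=|\cdot|$ in these coordinates. ∎

**Lemma 4.5.** *Let $X$ have the property Q and let $\kappa$ be $0$ or $1$. Suppose a ruled surface satisfies*
$$g(s,r)^2\le\bigl(r/\varphi(s)\bigr)^{2\kappa}\bigl(1-\varphi'(s)^2\bigr) \tag{10}$$
*whenever $\varphi'(s)$ exists and $0<r<\varphi(s)$. Then $\varphi$ is convex if $\kappa=0$, and $\varphi(s)^2-s^2$ is convex if $\kappa=1$.*

**Proof.** Let $\eta\ge0$ be a Lipschitz function on $[0,\ell]$ vanishing at the ends. For small $\varepsilon,\delta>0$ put $\psi=\varphi-\varepsilon\eta-\delta$. The curve $s\mapsto u(s,\psi(s))$ has its ends within $\delta$ of those of $c$, so its length is at least $\ell-2\delta$. Fix $\varepsilon$. By (B), Lemma 4.4, (6) and Fubini's theorem, for almost every $\delta$ the speed of this curve is $(g(s,\psi)^2+\psi'^2)^{1/2}$ for almost all $s$. Using (10) and letting $\delta\downarrow0$, we find
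$$\ell\le\int_0^\ell\Bigl[(1-\varepsilon\eta/\varphi)^{2\kappa}(1-\varphi'^2)+(\varphi'-\varepsilon\eta')^2\Bigr]^{1/2}ds.$$
The integrand equals $1-\varepsilon\bigl[\kappa\eta(1-\varphi'^2)/\varphi+\varphi'\eta'\bigr]+O(\varepsilon^2)$, uniformly in $s$. Hence
$$-\int\varphi'\eta'\ge\kappa\int\eta(1-\varphi'^2)/\varphi .$$
For $\kappa=0$ this says that $\varphi''\ge0$ in the sense of distributions. For $\kappa=1$ take $\eta=\varphi\zeta$, where $\zeta\ge0$ is a test function. We get $-\int\varphi\varphi'\zeta'\ge\int\zeta$, that is, $(\varphi^2)''\ge2$. ∎

**Lemma 4.6.** *A space with the property Q is CAT(0).*

**Proof.** Apply (1) to the convex set $S_r$ and the points $c(s),c(s')$, and let $s'\to s$. This gives (10) with $\kappa=0$ for every ruled surface. By Lemma 4.5, the distance from a segment is convex along any geodesic which misses it. A continuous nonnegative function which is convex on each interval where it is positive is convex. So the distance from a segment is convex along all geodesics.

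Now let $S=\{a\}$. We prove (10) with $\kappa=1$. Fix $0<r<r_1<r_2<\varphi(s)$, and take $s'$ so near $s$ that $|s-s'|<r_1-r$ and $r_2<\varphi(s')$. Put $w(\rho)=d(u(s,\rho),u(s',\rho))$, and let $J(\rho)$ be the distance of $u(s',\rho)$ from $[a,c(s)]$. Then $J$ is convex, $J(0)=0$, and $J\le w\le|s-s'|$ on $[0,r_2]$. The foot $u(s,\rho)$ of $u(s',r_1)$ on $[a,c(s)]$ has $\rho\ge r_1-J(r_1)>r$. By (4) and the convexity of $J$,
$$w(r)\le J(r_1)\le(r_1/r_2)J(r_2)\le(r_1/r_2)w(r_2).$$
Hence
$$g(s,r)\le(r_1/r_2)\,g(s,r_2)\le(r_1/r_2)(1-\varphi'(s)^2)^{1/2}.$$
Letting $r_1\downarrow r$ and $r_2\uparrow\varphi(s)$ gives (10) with $\kappa=1$. By Lemma 4.5, $d_a(c(s))^2-s^2$ is convex when $c$ misses $a$. When $c$ passes through $a$, this function is affine. ∎

**5. The property P outside dimension two.** We call $X$ *proper* if its closed balls are compact, *geodesically complete* if each segment with distinct ends lies on a geodesic defined on all of $\mathbb R$, and *distance-convex* if each function $d_a$ is convex along every geodesic. Strictly convex normed spaces are distance-convex. More generally, so are the Busemann convex spaces, in which the distance between any two points moving at constant speeds along geodesics is convex.

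**Theorem 5.1.** *Let $X$ be proper, geodesically complete and distance-convex, and suppose that no open subset of $X$ is homeomorphic to $\mathbb R^2$. Then $X$ has the property P if and only if it is CAT(0).*

One direction is in (A). For the other we show that ruled surfaces have Euclidean metric differentials, first in the interior and then along the edge $c$. The interior statement is a form of the property (ET) of Lytchak and Wenger [9]. *In Lemmas 5.2–5.7, $X$ is proper, geodesically complete and distance-convex and has the property P, and $Z$ is a countable dense subset of $X$.*

The first lemma prolongs short segments in order to measure them by distance functions. This device, and the distance coordinates used in Lemma 5.6, are familiar from the theory of strainers [8], [2].

**Lemma 5.2.** *If $x_i\to p$, $y_i\to p$ and $h_i>0$, then*
$$\limsup_i\frac{d(x_i,y_i)}{h_i}=\sup_{a\in Z}\ \limsup_i\frac{d_a(x_i)-d_a(y_i)}{h_i}.$$

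**Proof.** The right side is at most the left, and both vanish if the left side does. Otherwise pass to a subsequence which realizes the left side and has $\ell_i=d(x_i,y_i)>0$. Choose geodesics $\gamma_i:\mathbb R\to X$ with $\gamma_i(0)=y_i$ and $\gamma_i(\ell_i)=x_i$. By properness we may assume that $\gamma_i(-1)$ converges.

Given $0<\varepsilon<1$, there is $a\in Z$ within $\varepsilon/2$ of $\gamma_i(-1)$ for all large $i$. The convex function $d_a\circ\gamma_i$ has mean slope at least $1-\varepsilon$ on $[-1,0]$, and hence also on $[0,\ell_i]$. So $d_a(x_i)-d_a(y_i)\ge(1-\varepsilon)\ell_i$. ∎

Let $u$ be a Lipschitz map from a set $D\subset\mathbb R^n$ into $X$. We call $z\in D$ *regular* if two conditions hold. First, there is an open half-space $K$ with $0$ on its boundary such that, for each $v\in K$, we have $z+hv\in D$ for all small $h>0$. Second, for each $a\in Z$ the function $d_a\circ u$ has a differential $L_a$ at $z$, relative to $D$. Since $K-K=\mathbb R^n$, the linear functionals $L_a$ are unique and uniformly bounded.

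**Lemma 5.3.** *At a regular point, $N=\sup_{a\in Z}L_a$ is a seminorm and is the metric differential of $u$. If $N$ is a norm, it has the following property:*

(∗) *if $N$ is differentiable at $v\ne0$ and $dN(v)w=0$, then $N(w+\lambda v)\ge N(w)$ for all real $\lambda$.*

**Proof.** Suppose that $z+v_i$ and $z+w_i$ lie in $D$, that $h_i\downarrow0$, and that $v_i/h_i\to v$ and $w_i/h_i\to w$. Lemma 5.2, applied to every subsequence, shows that
$$d(u(z+v_i),u(z+w_i))/h_i\to N(v-w).$$
This proves (2). It also shows that the sublinear function $N$ is even.

Let $v_0,v_1\in K$ and put $v_\tau=(1-\tau)v_0+\tau v_1$ for $0\le\tau\le1$. Let $m_h(\tau)$ be the point at the fraction $\tau$ of the segment $T_h=[u(z+hv_0),u(z+hv_1)]$. By distance-convexity,
$$d_a(m_h(\tau))\le d_a(u(z))+hL_a(v_\tau)+o(h)=d_a(u(z+hv_\tau))+o(h)$$
for each $a\in Z$. Lemma 5.2 gives $d(m_h(\tau),u(z+hv_\tau))=o(h)$.

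For $w\in K$ let $m_h(\tau_h)$ be the foot of $u(z+hw)$ on $T_h$, and let $\tau_h\to\tau$ along a sequence $h\downarrow0$. The definition of the foot and the property P give in the limit
$$N(w-v_\tau)\le N(w-v_\sigma),\qquad N(v_\tau-v_\sigma)\le N(w-v_\sigma)\qquad(0\le\sigma\le1). \tag{11}$$
Any three points can be translated together into $K$. So for all $v_0,v_1,w\in\mathbb R^n$ there is a $\tau$ satisfying (11).

Let $v,w$ be as in (∗), with $N(v)=1$. Take $v_0=-Mv$ and $v_1=Mv$, and write $v_\tau=\mu v$. The second inequality in (11) gives $M\pm\mu\le N(Mv\pm w)=M+o(1)$ as $M\to\infty$. Hence $\mu\to0$, and the first inequality gives (∗). ∎

The next lemma is classical in substance. Part (a) is a dual form of (C); compare James [3]. Part (b) uses the description of Radon planes by the antinorm [10].

**Lemma 5.4.** *Let $N$ be a norm on $\mathbb R^n$ with the property* (∗).

(a) *If $n=3$, then $N$ is Euclidean.*

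(b) *If $n=2$ and $\max\{|\alpha|,|\beta|\}\le N(\alpha,\beta)\le(\alpha^2+\beta^2)^{1/2}$ for all $\alpha,\beta$, then $N=|\cdot|$.*

**Proof.** (a) If $N$ is differentiable at a unit vector $v$, then $w\mapsto w-(dN(v)w)v$ is a projection of norm one with kernel $\mathbb Rv$. Such $v$ are dense in the unit sphere, so by compactness every line through $0$ is the kernel of a projection of norm one. The adjoints project the dual space onto each of its two-dimensional subspaces. By (C) the dual norm is Euclidean, and hence so is $N$.

(b) Put $N^*(v)=\max\{\det(v,w):N(w)\le1\}$. Let $N$ and $N^*$ be differentiable at $v\ne0$, and choose $w$ with $N(w)=1$, $dN(v)w=0$ and $\det(v,w)>0$. By (∗), $N(\mu w+\lambda v)\le1$ implies $|\mu|\le1$. Thus $N^*(v)=\det(v,w)$, and since $N^*\ge\det(\cdot,w)$, we have $dN^*(v)=\det(\cdot,w)$.

The differential of $\log(N^*/N)$ at $v$ therefore vanishes on $w$. It also vanishes on $v$, by homogeneity. So this locally Lipschitz function is constant on $\mathbb R^2\setminus\{0\}$. Since $N^*(1,0)=1=N(1,0)$, we have $N^*=N$. Finally, $N\le|\cdot|$ implies $N^*\ge|\cdot|$. ∎

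**Lemma 5.5.** *Let $\Omega\subset\mathbb R^n$ be open, and let $F$ be a real Lipschitz function on $\Omega\times[0,\delta]$ which is convex in the last variable. Then $F$ is differentiable at $(z,0)$, relative to its domain, for almost all $z\in\Omega$.*

**Proof.** The quotients $(F(z,\tau)-F(z,0))/\tau$ decrease to a bounded measurable function $q(z)$ as $\tau\downarrow0$. By the theorems of Rademacher, Lusin and Lebesgue, almost every $z$ is a point of differentiability of $F(\cdot,0)$ and a density point of a compact set $A\subset\Omega$ on which $q$ is continuous. On $A$ the convergence is uniform, by Dini's theorem. For small $v$ choose $z'\in A$ with $|z'-z-v|=o(|v|)$. Then
$$F(z+v,\tau)=F(z',\tau)+o(|v|)=F(z+v,0)+\tau q(z)+o(|v|+\tau),$$
which proves the lemma. ∎

We come to the step at which the dimension matters.

**Lemma 5.6.** *Let $\Omega\subset\mathbb R^2$ be bounded and open, and let $u:\Omega\to X$ be Lipschitz. Either the metric differential of $u$ is Euclidean almost everywhere, or $X$ has an open subset homeomorphic to $\mathbb R^2$.*

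**Proof.** For $b\in Z$ let $U_b(z,\tau)$ be the point at the fraction $\tau\in[0,1]$ of the segment $[u(z),b]$. This point is $\pi_ru(z)$ for $S=\{b\}$ and $r=(1-\tau)d_b(u(z))$, so $U_b$ is Lipschitz. By Lemma 5.5, for almost every $z$ the point $(z,0)$ is regular for all the maps $U_b$. Such a $z$ is regular for $u$.

Suppose the first alternative fails. Fix such a $z$ at which the metric differential $N=\sup L_a$ of $u$ is not Euclidean. Then $N$ is a norm. Put $p=u(z)$. For $x\in X$ let $D_a(x)$ be the right derivative at $0$ of $d_a$ along $[p,x]$, parametrized at constant speed on $[0,1]$. We claim that for each $x$ there is $v_x\in\mathbb R^2$ with
$$D_a(x)=L_a(v_x)\qquad\text{for all }a\in Z. \tag{12}$$

First let $x=b\in Z$. The metric differential of $U_b$ at $(z,0)$ is the seminorm $\sup_a\bigl(L_a(v)+\tau D_a(b)\bigr)$ on $\mathbb R^3$, and it restricts to $N$ when $\tau=0$. If it were a norm, it would be Euclidean by Lemmas 5.3 and 5.4(a), and so would $N$. It therefore vanishes on a line, which is spanned by a vector $(-v_b,1)$ because $N$ is a norm. This gives (12), and $N(v_b)=\sup_aD_a(b)\le d(p,b)$.

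For general $x$ take $b_i\in Z$ with $b_i\to x$. Passing to a subsequence, assume $v_{b_i}\to v_x$. The point at a given fraction of $[p,x]$ depends continuously on $x$, by §3. Hence $D_a$, as an infimum of continuous difference quotients, is upper semicontinuous, and $L_a(v_x)\le D_a(x)$ for all $a\in Z$. By Lemma 5.2, $u(z+hv_x)$ is then within $o(h)$ of the point at the fraction $h$ of $[p,x]$. This proves (12).

Let $\gamma:\mathbb R\to X$ be any geodesic with $\gamma(0)=p$, and put $v_\pm=v_{\gamma(\pm1)}$. By (12) and convexity, $L_a(v_++v_-)\ge0$ for all $a\in Z$. So $N(-v_+-v_-)=0$, that is, $v_-=-v_+$. It follows that $d_a\circ\gamma$ is differentiable at $0$, with
$$(d_a\circ\gamma)'(0)=L_a(v_+)\qquad(a\in Z). \tag{13}$$
This derivative is negative when $a$ is near $\gamma(1)$, so $v_+\ne0$.

Since $N$ is a norm, we can choose $a,b\in Z$ with $L_a$ and $L_b$ linearly independent. We show that $\Psi=(d_a,d_b)$ is injective near $p$. Otherwise there are $x_i\ne y_i$ tending to $p$ with $\Psi(x_i)=\Psi(y_i)$. Choose $\gamma_i$ and $\ell_i$ as in Lemma 5.2. By the Arzelà–Ascoli theorem we may assume that $\gamma_i$ converges to a geodesic $\gamma$ with $\gamma(0)=p$. The convex function $d_a\circ\gamma_i$ has the same value at $0$ and $\ell_i$, so it is no smaller than this value outside $(0,\ell_i)$. In the limit, $d_a\circ\gamma$ has a minimum at $0$. The same holds for $d_b\circ\gamma$. By (13), $L_a(v_+)=L_b(v_+)=0$, which is impossible.

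Thus $\Psi$ maps some compact ball $B$ about $p$ homeomorphically onto its image. The continuous map $\Psi\circ u$ has an invertible differential at $z$, so the images of small circles about $z$ have winding number $\pm1$ about $\Psi(p)$. Hence $\Psi(\operatorname{int}B)$ contains an open disc $\Delta$. The set $\Psi^{-1}(\Delta)\cap\operatorname{int}B$ is open in $X$ and homeomorphic to $\Delta$. ∎

The edge of a ruled surface is a null set in $D$, so Lemma 5.6 says nothing about it directly. We reach it by means of Lemma 5.4(b).

**Lemma 5.7.** *If the ruled surface $u$ from $c$ to $S$ has a Euclidean metric differential almost everywhere, then* (7) *holds.*

**Proof.** Apply Lemma 5.5 to the functions $d_a(u(s,\varphi(s)-\tau))$, where $a\in Z$ and $0\le\tau\le\min\varphi$. By the chain rule, for almost all $s$ the derivative $\varphi'(s)$ exists and $z=(s,\varphi(s))$ is a regular point of $u$, with $K=\{(\alpha,\beta):\beta<\varphi'(s)\alpha\}$. Let $N_s=\sup L_a$ be the metric differential there. The function $k(s)=N_s(1,0)$ is bounded and measurable. Since $u(s,\varphi(s))=c(s)$,
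$$N_s(1,\varphi'(s))=1. \tag{14}$$

The relations (5) hold for $N_s$. Indeed, for $\beta\ge0$ and large $M$ we may apply (3) and (4) to the points $z+h(0,-M)$, $z+h(\alpha,-M)$ and $z+h(\alpha,\beta-M)$ of $D$. Using (4) with $r=r'=\varphi(s)-2|s-s'|$, we also get $g(s,\rho)\le k(s)$ for $0\le\rho<\varphi(s)$. The case $\rho=0$ gives $|t'|\le k$ almost everywhere.

Now let $s$ also be a Lebesgue point of $k$ at which $t'$ exists. Fix $a\in Z$, a vector $(\alpha,\beta)$ and a closed disc $B\subset K$, and put $F=d_a\circ u$. By (6), at almost every $(\sigma,r)\in D$ the derivative of $F$ in the direction $(\alpha,\beta)$ is at most $(k(\sigma)^2\alpha^2+\beta^2)^{1/2}$. We average this inequality over the disc $z+hB$, which lies in $D$ for small $h>0$.

The functions $v\mapsto(F(z+hv)-F(z))/h$ converge to $L_a$ uniformly on $B$. By Green's formula, the average of the derivative therefore tends to $L_a(\alpha,\beta)$. The average of the bound tends to $(k(s)^2\alpha^2+\beta^2)^{1/2}$, because $s$ is a Lebesgue point. Taking the supremum over $a$ and recalling (5), we have
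$$\max\{k(s)|\alpha|,|\beta|\}\le N_s(\alpha,\beta)\le\bigl(k(s)^2\alpha^2+\beta^2\bigr)^{1/2}.$$

If $k(s)=0$, then $t'(s)=0$ and (7) holds at $s$. If $k(s)>0$, then $N_s$ is a norm with the property (∗). Lemma 5.4(b), after rescaling $\alpha$, shows that the right-hand inequality is an equality. By (14),
$$t'(s)^2+\varphi'(s)^2\le k(s)^2+\varphi'(s)^2=1.\qquad∎$$

**Proof of Theorem 5.1.** Suppose $X$ has the property P. By Lemmas 5.6 and 5.7, every ruled surface satisfies (7). By Lemma 3.2, $X$ has the property Q, and by Theorem 4.1 it is CAT(0). ∎

To recover the linear theorem, let $E$ be a normed space of dimension at least three which has the property P in the sense of [11]. It is strictly convex [11, Lemma 5.3], so its segments are the linear ones. Theorem 5.1 applies to each three-dimensional subspace, and by (A) the parallelogram law holds in $E$.

Three of the four hypotheses of Theorem 5.1 are seen to be needed from a single example. Let $E$ be a strictly convex non-Euclidean normed plane with symmetric orthogonality [3], [10]. It has the property P [11, Lemma 5.5] and is not CAT(0), so planar open sets must be excluded. Now attach intervals to $E$, each by one end, and use the path metric. Either attach a ray at every point, or attach an interval of length $1/i$ at the $i$th point of a dense sequence. The first space is geodesically complete and the second is proper.

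Neither space is CAT(0), and neither has a planar open subset, since every nonempty open set contains an open arc of an attached interval. Both have P, because a nearest-point map onto a segment restricts, on $E$ or on an attached interval, to a constant or to a nearest-point map within that piece. Both are distance-convex: along a segment, $d_a$ is convex within the piece nearest to $a$ and grows with slope one on leaving that piece. Thus neither properness nor geodesic completeness can be omitted. We do not know whether distance-convexity can be omitted.

On a complete manifold, properness and geodesic completeness need not be assumed.

**Corollary 5.8.** *Let $X$ be a complete distance-convex geodesic space which is a topological manifold, without boundary, of dimension $n\ge3$. Then $X$ has the property P if and only if it is CAT(0).*

**Proof.** Assume P. The space is proper by the Hopf–Rinow theorem [1, I.3.7], and it has no open subset homeomorphic to $\mathbb R^2$. We obtain geodesic completeness by the argument of [1, II.5.12]. Suppose $x\ne p$ and $[x,p]$ cannot be prolonged beyond $p$. The contraction of $X$ to $x$ along segments is continuous by §3, and it then also contracts $X\setminus\{p\}$ within itself. This contradicts $H_n(X,X\setminus\{p\})\ne0$.

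So every segment can be prolonged. The closed set $\{y:p\in[x,y]\}$ therefore has no point farthest from $x$, and by properness it is unbounded. Prolonging a segment by unit length at its two ends alternately, we obtain a geodesic defined on $\mathbb R$. Theorem 5.1 now shows that $X$ is CAT(0). The converse is in (A). ∎
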